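# A Short Proof of Minimality for Sufficient Sets of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the inference of a regular language from examples that assert or deny membership and Nerode equivalence. The main theorem of Björklund, Dahlgren Lindström, and Drewes (2022) says that a sufficient set of examples makes the target an optimal solution whose canonical automaton embeds into that of every other optimal solution. We prove this by one minimal-counterexample argument on pairs of strings, without building an automaton from the examples. The printed statement omits three assumptions that its original proof uses. We make them explicit, show that the statement is false if any one is dropped, and determine exactly when the embedding exists.

## 1. Introduction

A finite set of examples is usually consistent with many languages, so a learner needs a reason to prefer one of them. In their algebraic framework for learning and grounding, Björklund et al. (2022, Theorem 6) give such a reason for regular languages. If the examples are *sufficient* for a target $L$, then every optimal solution contains a copy of the canonical automaton of $L$.

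The difficulty is that a sufficient set need not mention each state or transition directly. Transitions have to be exemplified only where paths converge. The original proof therefore reconstructs the automaton first. It shows that the prefixes of the examples cover all transitions, closes the given equivalences under a completion operation, identifies the result with the Nerode congruence on these prefixes, and proves that the quotient is isomorphic to the canonical automaton. Only then is the quotient compared with another solution.

We compare the two solutions directly. If the second separates two strings that the target identifies, a suitable choice of these strings gives a contradiction in a few lines. This yields

- a self-contained proof with one lemma, which needs no covering argument, completion, or intermediate automaton, and
- an exact criterion for when the target embeds into a given optimal automaton, canonical or not.

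Read literally, the published theorem is false. Its proof assumes that the target satisfies the examples under all groundings, that the competing automaton is canonical, and that the empty string is exemplified if the initial state can be re-entered. We prove the theorem under these assumptions. The first is necessary for the conclusion, and our criterion dispenses with the other two. Thus every instance in which the printed conclusion holds is covered.

### 1.1. Related work

The closest work, and the only earlier proof of the theorem that we know, is that of Björklund et al. (2022, Section 4.1). It rests on their Lemmas 1, 3, and 5, none of which is used here. We do borrow an observation from the proof of their Lemma 3: away from a convergence, two distinct equivalent strings remain equivalent when their last symbols are deleted. We also use the accepting and distinguishing examples as they do.

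Propagating an equivalence one symbol at a time is a classical technique. Angluin (1982) uses it to show that a reversible language is the smallest one containing its characteristic sample. It also underlies the fact that a right congruence of finite index is generated by one pair of strings per transition; see Bacher and Reutenauer (2015, Section 8) and Anagnostopoulou-Merkouri et al. (2023, Lemma 3.11). These arguments start from a representative of every state and information about every transition. Extracting such data from a sufficient set is the main work of the original proof. Our contribution is a choice of counterexample that makes this extraction unnecessary.

### 1.2. Outline

Section 2 fixes notation and describes the learning task. Section 3 defines sufficient sets and proves the theorem. Section 4 shows why the corrections are needed, and Section 5 concludes.

## 2. Preliminaries

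We follow the notation of Björklund et al. (2022).

### 2.1. Strings, Languages, and Automata

Let $\Xi$ be a finite, nonempty, totally ordered alphabet. We write $\varepsilon$ for the empty string and $\mathit{prefixes}(S)$ for the set of prefixes of strings in $S\subseteq\Xi^*$. A *right congruence* is an equivalence relation $\approx$ on $\Xi^*$ such that $u\approx v$ implies $u\xi\approx v\xi$ for all $\xi\in\Xi$.

Deterministic finite automata (DFAs) may be partial. For a DFA $M$, let $L(M)$ be its language and $\delta_M(u)$ the state reached on input $u$, if there is one. Write $u\approx_M v$ if $\delta_M(u)$ and $\delta_M(v)$ are equal or both undefined. This relation is a right congruence.

The *Nerode congruence* of a language $L$ is the right congruence given by
$$u\sim_L v \quad\text{if and only if}\quad uz\in L\Leftrightarrow vz\in L \text{ for all } z\in\Xi^*.$$
Once $L$ is fixed, *class* means class of $\sim_L$, and $[u]$ is the class of $u$. A string is *live* if it lies in $\mathit{prefixes}(L)\cup\{\varepsilon\}$, and a class is live if one of its strings is.

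For regular $L$, the *canonical DFA* $M_L$ has the live classes as states. Its initial state is $[\varepsilon]$, its final states are the classes contained in $L$, and $\delta([u],\xi)=[u\xi]$ whenever $[u\xi]$ is live. At most one class is not live, so $\approx_{M_L}$ equals $\sim_L$.

For a class $B$, let $\mathit{pred}(B)$ be the set of pairs $(D,\xi)$, with $D$ a class and $\xi\in\Xi$, such that $D\xi\subseteq B$. Thus $u\xi\in B$ implies $([u],\xi)\in\mathit{pred}(B)$. We call $B$ a *convergence* if
$$|B\cap\{\varepsilon\}|+|\mathit{pred}(B)|>1.$$

An *embedding* of a DFA $(Q,\Xi,\delta,q_0,F)$ into a DFA $(Q',\Xi,\delta',q_0',F')$ is an injective map $\pi\colon Q\to Q'$ such that $\pi(q_0)=q_0'$, $\pi(F)\subseteq F'$, and $\delta'(\pi(q),\xi)=\pi(\delta(q,\xi))$ whenever $\delta(q,\xi)$ is defined.

### 2.2. Examples and Algebras

There is one candidate algebra $\mathcal A_K$ for each regular language $K$. It interprets $\mathit{accept}$ as membership in $K$ and $\mathit{equiv}$ as $\sim_K$.

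An *example* $(\varphi,O)$ consists of a term and a set of strings. A *grounding* assigns distinct strings of $O$ to the variables of $\varphi$. The value of the example is the minimum over all groundings, where $\mathrm{false}<\mathrm{true}$. If the value in $\mathcal A_K$ is true, we say that $K$ *satisfies* the example. There are four forms:

| Example | Satisfied by $K$ exactly when |
|---|---|
| $(\mathit{accept}[x],\{w\})$ | $w\in K$ |
| $(\mathit{equiv}[x,y],\{u,w\})$ | $u\sim_K w$ |
| $(\neg\mathit{accept}[x],O)$ | $O\cap K=\emptyset$ |
| $(\neg\mathit{equiv}[x,y],O)$ | $u\not\sim_K w$ for all distinct $u,w\in O$ |

Given a finite set $\mathcal S$ of examples, $\mathcal A_K$ is *optimal* if it maximises the conjunction of their values. We write $\mathit{str}(\mathcal S)$ for the finite set of strings occurring in examples of the first two forms.

## 3. Learning from Sufficient Sets

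Fix a regular language $L$. A finite set $\mathcal S$ of examples is *sufficient* for $L$ if the following conditions hold.

1. Only live strings occur in $\mathcal S$, and $L$ satisfies every example.
2. Every live class $B$ has these properties:
   - (a) If $B\subseteq L$, then $\mathcal S$ contains $(\mathit{accept}[x],\{w\})$ for some $w\in B$.
   - (b) If $B$ is a convergence and $(D,\xi)\in\mathit{pred}(B)$, then
   $$D\xi\cap\mathit{str}(\mathcal S)=D\xi\cap\mathit{prefixes}(\mathit{str}(\mathcal S))\neq\emptyset.$$
3. Each $w\in\mathit{str}(\mathcal S)$ either is lexicographically least in $[w]\cap\mathit{str}(\mathcal S)$, or occurs in an example $(\mathit{equiv}[x,y],\{u,w\})\in\mathcal S$ with a smaller member $u$ of that set.
4. For any two distinct live classes, $\mathcal S$ contains an example $(\neg\mathit{equiv}[x,y],O)$ in which $O$ has exactly one string from each of the two.

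These are the original conditions, with two adjustments. The printed Condition 1 asks only for one true grounding per example, which is too weak (Section 4.1). The printed Condition 4 is a biconditional, of which we need only the direction above.

We call $\mathcal S$ *anchored* if $\varepsilon\in\mathit{str}(\mathcal S)$ or $[\varepsilon]=\{\varepsilon\}$.

For the rest of this section, let $\mathcal S$ be sufficient for $L$. Then $L\neq\emptyset$, since otherwise $\Xi^*$ would be a live convergence, and Conditions 1 and 2b would require a nonempty live string. Hence the live classes consist exactly of the prefixes of strings in $L$.

Put $W=\mathit{str}(\mathcal S)\cup\{\varepsilon\}$ and $P=\mathit{prefixes}(W)$. We consider right congruences $\approx$ such that
$$u\sim_L v\ \text{ implies }\ u\approx v\qquad\text{for all }u,v\in W. \tag{$*$}$$

**Lemma 1.** *If a right congruence $\approx$ satisfies $(*)$, then $u\sim_L v$ implies $u\approx v$ for all live strings $u,v$.*

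**Proof.** Call a pair $(u,v)$ of live strings *bad* if $u\sim_L v$ but $u\not\approx v$. Suppose that bad pairs exist. Choose one **with $v\in P$ if possible and, subject to this, with $u$ as short as possible**. Let $B=[u]=[v]$.

Suppose first that $B$ is not a convergence. One of $u,v$ is nonempty, so $\mathit{pred}(B)$ has exactly one element and $\varepsilon\notin B$. Hence $u=u'\xi$ and $v=v'\xi$ with $u'\sim_L v'$. Since $\approx$ is a right congruence, $(u',v')$ is bad. But $u'$ is shorter than $u$, and $v'\in P$ if $v\in P$. This contradicts our choice.

So $B$ is a convergence. We claim that $u\approx w$ for some $w\in B\cap W$. If $u=\varepsilon$, take $w=\varepsilon$. If $u=u'\xi$, Condition 2b provides $w=w'\xi\in W$ with $w'\sim_L u'$. As $w'\in P$ and $u'$ is shorter than $u$, the pair $(u',w')$ is not bad. Thus $u'\approx w'$, and so $u\approx w$.

Now $(v,w)$ is a bad pair whose second component is in $P$, so our choice ensures that $v\in P$. The equality in Condition 2b, together with $\varepsilon\in W$, gives $B\cap P\subseteq W$. Hence both strings of the bad pair $(v,w)$ lie in $W$, contradicting $(*)$. ∎

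Parts (i) and (ii) of the following theorem are the corrected Theorem 6 of Björklund et al. (2022). Part (iii) is the exact criterion.

**Theorem 2.** *Let $\mathcal S$ be sufficient for the regular language $L$, and let $M$ be any DFA such that $\mathcal A_{L(M)}$ is optimal.*

- *(i) The algebra $\mathcal A_L$ is optimal.*
- *(ii) If $\mathcal S$ is anchored, then $M_L$ embeds into the canonical DFA of $L(M)$. In particular, $L\subseteq L(M)$.*
- *(iii) Whether or not $\mathcal S$ is anchored, $M_L$ embeds into $M$ itself if and only if $\approx_M$ satisfies $(*)$.*

**Proof.** By Condition 1, $\mathcal A_L$ attains the value true. This proves (i) and shows that $K=L(M)$ also satisfies every example.

For (iii), write $M=(Q',\Xi,\delta',q_0',F')$ and assume that $\approx_M$ satisfies $(*)$. By Condition 2a, each $u\in L$ has $u\sim_L w$ for some $w\in K$. Lemma 1 gives $u\approx_M w$, so $u\in K$. Thus $L\subseteq K$, and $\delta_M$ is defined on all live strings. By Lemma 1 again,
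$$\pi([u])=\delta_M(u)$$
is a well-defined map on the states of $M_L$. It sends $[\varepsilon]$ to $q_0'$, and it preserves final states because $L\subseteq K$. It preserves transitions because, for live $u\xi$,
$$\delta'(\pi([u]),\xi)=\delta_M(u\xi)=\pi([u\xi]).$$
By Condition 4, two distinct live classes have representatives $u,v$ with $u\not\sim_K v$, and hence $\delta_M(u)\neq\delta_M(v)$. So $\pi$ is injective.

Conversely, any embedding $\pi$ satisfies $\delta_M(u)=\pi([u])$ for all live $u$, by induction on $|u|$. Since the strings of $W$ are live, $(*)$ follows.

For (ii), Condition 3 joins each $w\in\mathit{str}(\mathcal S)$ to the least string of $[w]\cap\mathit{str}(\mathcal S)$ by a finite chain of $\mathit{equiv}$ examples. As $K$ satisfies these examples, $u\sim_L v$ implies $u\sim_K v$ on $\mathit{str}(\mathcal S)$. This extends to $W$, since $\varepsilon$ is either in $\mathit{str}(\mathcal S)$ or alone in its class. Thus $\approx_{M_K}$, which equals $\sim_K$, satisfies $(*)$, and (iii) applies to $M_K$. ∎

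## 4. Counterexamples to the Literal Statement

We now show that none of the three corrections can be omitted. In each case, $\Xi=\{a\}$ and the other two corrections are in force.

### 4.1. Groundings

Let $L=(aa)^*$, and let $\mathcal S$ consist of
$$(\mathit{accept}[x],\{\varepsilon\}),\quad(\mathit{equiv}[x,y],\{\varepsilon,aa\}),\quad(\neg\mathit{equiv}[x,y],\{\varepsilon,a\}),\quad(\neg\mathit{accept}[x],\{\varepsilon,a\}).$$
This set is anchored and meets Conditions 2–4. Its strings are live, and each example has a true grounding in $\mathcal A_L$, as the printed Condition 1 requires. However, no language satisfies both the first and the last example. Every algebra is therefore optimal, including $\mathcal A_\emptyset$, although $L\not\subseteq\emptyset$.

In fact, our form of Condition 1 is always necessary. If $\mathcal A_L$ is optimal but has the value false, then $\mathcal A_\emptyset$ is optimal too, and minimality fails.

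### 4.2. The Empty String

Let $L=a^*$ and $\mathcal S=\{(\mathit{accept}[x],\{a\})\}$. The only class is $B=a^*$. It is a convergence with $\mathit{pred}(B)=\{(B,a)\}$, and both sides of the equality in Condition 2b are $\{a\}$. So $\mathcal S$ is sufficient, both in our sense and in the printed one. Yet the language $\{a\}$ satisfies $\mathcal S$ and does not contain $L$.

The original proof excludes this case tacitly. In proving Lemma 3, it asserts that two equivalent prefixes lie both inside or both outside $\mathit{str}(\mathcal S)$, which fails here for $\varepsilon$ and $a$.

The repair costs at most one example. If a sufficient set is not anchored, then $[\varepsilon]$ is a convergence, so it meets $\mathit{str}(\mathcal S)$ by Condition 2b. Let $w$ be the least string in the intersection. Adding $(\mathit{equiv}[x,y],\{\varepsilon,w\})$ gives an anchored sufficient set.

### 4.3. Non-canonical Automata

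Adding $(\mathit{equiv}[x,y],\{\varepsilon,a\})$ to the preceding counterexample gives an anchored sufficient set for $L=a^*$. Let $M$ have two states, both final, which are exchanged by $a$. Then $L(M)=L$, so $\mathcal A_{L(M)}$ is optimal. But $M_L$ has a self-loop and $M$ has none, so $M_L$ does not embed into $M$.

## 5. Conclusion and future work

We have derived the minimality theorem from a single fact: a right congruence that respects the target's equivalences on the exemplified strings and $\varepsilon$ respects them on all live strings. Building an automaton from the examples remains useful as a learning algorithm, but the theorem does not depend on it. A natural next question is whether the same choice of counterexample works for regular tree languages, where a transition has several predecessor states.
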